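# The limits of verification for Brownian stopping problems with an expectation constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal stopping of a $d$-dimensional Brownian motion with a continuous payoff and a prescribed expected stopping time $T$. We ask when a classical solution $u$ of the dynamic programming equation is the value function. For $d=1$ it always is. For $d\ge2$ we suppose that the payoff is bounded below by $-\Phi(|x|)$, where $\Phi\geq1$ is non-decreasing and $\int_1^\infty r\,dr/\Phi(r)=\infty$. Then $u$ is the value function if and only if $\lim_{T\to\infty}u(T,x)/T$ does not depend on $x$. We show by examples that this cannot be improved in any dimension $d\ge2$. The statement fails for every such $\Phi$ with a convergent integral. Without the condition at $T=\infty$, even a smooth compactly supported payoff can have a continuum of smooth solutions of linear growth.

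## Introduction

Let $X^x_t=x+W_t$, where $W$ is a Brownian motion in $\mathbb R^d$ with its augmented natural filtration, and let $f:\mathbb R^d\to\mathbb R$ be continuous. For a budget $T\ge0$ set

$$U(T,x)=\sup\{E[f(X^x_\tau)]:\ \tau\text{ a stopping time with }E[\tau]=T\}.\tag{0.1}$$

Ankirchner, Klein and Kruse [1] and Miller [12] treat the remaining budget as a controlled state variable. This leads to the dynamic programming equation (DPE)

$$u_T-\frac12\Delta u+\frac{|\nabla u_T|^2}{2u_{TT}}=0,\qquad u(0,\cdot)=f,\tag{0.2}$$

for functions that are concave in $T$. The verification theorem [1, Theorem 5.1] asserts that a classical solution equals $U$ under three hypotheses. The solution must satisfy $|u|\le C(1+T+|x|^p)$. All admissible $X^x_\tau$ must lie in $L^p$, which for Brownian motion holds when $p\le2$. Finally, a feedback equation for the budget must be solvable. Throughout, [1] refers to the preprint of November 2015; we make no claim about the formulation in the journal version.

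The aim of this article is to find out how far such a theorem can go for Brownian motion. The answer involves two quantities. One is the mean $m(r)$ of the negative part $f^-$ over the sphere $\{|x|=r\}$. The other is the asymptotic slope

$$\ell(x)=\lim_{T\to\infty}\frac{u(T,x)}{T}.$$

Suppose that $d\geq 2$ and

$$\int_1^\infty\frac{r\,dr}{r^2+m(r)}=\infty.\tag{0.3}$$

We prove that every classical solution then dominates $U$, and that *it equals $U$ if and only if $\ell$ is constant* (Theorem 5.1). No other growth condition on $u$, no upper bound on $f$ and no feedback equation is needed. For $d=1$ every classical solution equals $U$.

Our examples show that both conditions are needed in every dimension $d\ge2$.

First, *the integral test is exact*. Let $\Phi\ge1$ be any non-decreasing function with $\int_1^\infty r\,dr/\Phi(r)<\infty$. We construct a smooth solution, strictly increasing and strictly concave in $T$, with $-\Phi(|x|)\le u<0$, that does not even dominate $U$ (Theorem 6.6). Thus verification works for payoffs bounded below by $-|x|^2\log|x|$ at infinity, and it can fail with the bound $-|x|^2(\log|x|)^{1+\varepsilon}$.

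Second, *linear growth in the budget is not enough*. There is a smooth compactly supported payoff for which (0.2) has a continuum of smooth solutions with $f\le u\le f+T$ (Theorem 6.1). One of them is $U$. The others have the wrong slope at a single point, which Brownian motion never hits. They contradict part 2 of [1, Theorem 5.1] as stated there (Remark 6.2). The sets on which the slope of a solution can exceed its infimum turn out to be exactly the polar sets of type $F_\sigma$ (Theorem 6.3).

The closest earlier uniqueness statement is due to Miller [12, Lemma 3 and Theorem 4]. It concerns viscosity solutions in dimension one for which $u-f$ grows linearly, and a multidimensional version is anticipated there. Theorem 6.1 rules out such a version for any notion of solution that includes the classical ones. Bayraktar and Yao [4, 5] establish dynamic programming principles, and in [4] the viscosity property of the value function. For a related control problem, Bouchard et al. [6] obtain comparison after truncating the control of the budget. We know of no earlier sharp conditions for (0.2).

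Several of our tools are borrowed. Lagrangian duality for constrained stopping goes back to Kennedy [9]. We take a Legendre transform in one variable, as Kiselman [10] and Ross and Witt Nyström [14] do in pluripotential theory. Lemma 2.1 is in the spirit of the uniform integrability criterion of Azéma, Gundy and Yor [3], and Section 6.3 uses Burkholder's method [7] of bounding exit times by harmonic majorants. Condition (0.3) plays the role that Täcklind's condition [15] plays for the heat equation. Strict local martingales are a known source of non-uniqueness for linear pricing equations, see [8].

Section 1 fixes the setting. Sections 2 and 3 treat the Lagrangian dual problem, and Section 4 links it to solutions of the DPE. The verification theorem is proved in Section 5. Section 6 contains the examples.

## 1 Solutions of the dynamic programming equation

Throughout, $f$ is continuous, and $\nabla$ and $\Delta$ act on $x$. As in [1], an expectation is $-\infty$ if the negative part is not integrable. We often write $X$ for $X^x$. Put $q(x)=|x|^2/d$, so that $E[q(X_\tau^x)]=q(x)+E[\tau]$ for integrable stopping times $\tau$. For $a\in\mathbb R^d$ let

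$$\mathcal A^au=-u_T+\tfrac12\Delta u+a\cdot\nabla u_T+\tfrac12|a|^2u_{TT}.$$

**Definition 1.1.** A *solution* with payoff $f$ is a function $u\in C^2((0,\infty)\times\mathbb R^d)\cap C([0,\infty)\times\mathbb R^d)$ such that $u(0,\cdot)=f$ and $\max_a\mathcal A^au=0$ on $(0,\infty)\times\mathbb R^d$.

Equivalently, $u_{TT}\le0$, $\nabla u_T$ vanishes wherever $u_{TT}$ does, and (0.2) holds with $0/0=0$. This is the notion used in [1, Theorem 5.1]. By concavity,

$$\ell(x)=\inf_{T>0}u_T(T,x)\in[-\infty,\infty),$$

so $\ell$ is upper semicontinuous. We write $\ell_*=\inf\ell$ and $\mathcal P(u)=\{\ell>\ell_*\}$.

**Assumption (G).** Either $d=1$, or (0.3) holds.

We will say explicitly when (G) is assumed.

We recall some facts from potential theory, see [2, Chapters 3–5]. A lower semicontinuous function $\mathbb R^d\to(-\infty,\infty]$ is *hyperharmonic* if its value at the centre of any sphere is at least its mean over that sphere. It is then either identically $+\infty$ or *superharmonic*. A superharmonic function is integrable on spheres and finite outside a polar set. For $d=1$ it is finite and concave. Composed with Brownian motion stopped on leaving a bounded set, it gives a supermartingale, provided the initial value is integrable. We also use the following two theorems.

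* *Continuity principle* [2, Section 4.5]. If a superharmonic function is harmonic outside a closed set, and its restriction to that set is finite and continuous, then it is continuous.
* *Evans' theorem* [11, Chapter III]. For $d\ge2$, every non-empty compact polar set carries a probability measure whose Newtonian potential (logarithmic potential if $d=2$) is $+\infty$ at every point of the set.

## 2 Stopping in bounded sets suffices

Let $\sigma_r=\inf\{t\geq 0:|X_t|\ge r\}$, and denote by $\langle k\rangle_r$ the mean of a function $k$ over $\{|y|=r\}$. Condition (0.3) enters only through the next lemma.

**Lemma 2.1.** *Let $d\ge2$ and assume (0.3). Let $k\ge0$ be a Borel function with $\langle k\rangle_r\le C(r^2+m(r))$ for $r\geq 1$. Then every integrable stopping time $\tau$ satisfies*

$$\liminf_{r\to\infty}E[k(X_{\sigma_r});\,\sigma_r<\tau]=0.$$

*Proof.* Let $r>2|x|$. For a starting point with $|y|=r/2$, the exit distribution from the ball of radius $r$ has density at most $2^d$ with respect to the uniform distribution. The strong Markov property at $\sigma_{r/2}$ gives

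$$E[k(X_{\sigma_r});\sigma_r<\tau]\le E[k(X_{\sigma_r});\sigma_{r/2}<\tau]\le2^d\langle k\rangle_r\,P(\sigma_{r/2}<\tau).$$

By Doob's inequality $\sup_{t\le\tau}|X_t|\in L^2$, so $\int^\infty rP(\sigma_{r/2}<\tau)\,dr<\infty$. By (0.3), the product $(r^2+m(r))P(\sigma_{r/2}<\tau)$ therefore has lower limit $0$. □

Let $\mathcal T_b$ be the set of stopping times $\tau$ for which $\sup_{t\le\tau}|W_t|$ is bounded by a constant. They are integrable. For $\lambda\in\mathbb R$ define

$$w_\lambda(x)=\sup_{\tau\in\mathcal T_b}E[f(X^x_\tau)-\lambda\tau].$$

We need the classical superharmonic characterization (cf. [13]) without integrability assumptions on $f$.

**Lemma 2.2.** *The function $w_\lambda-\lambda q$ is the smallest hyperharmonic majorant of $f-\lambda q$. It is either finite everywhere or identically $+\infty$.*

*Proof.* Put $k=f-\lambda q$ and $\hat k=w_\lambda-\lambda q$. Then $\hat k(x)=\sup_{\tau\in\mathcal T_b}E[k(x+W_\tau)]\ge k(x)$. This is a supremum of continuous functions. So it is lower semicontinuous and, by Lindelöf's theorem, equals the supremum over a fixed sequence $(\tau_n)$.

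Run $X^x$ until it reaches a given sphere centred at $x$. Then apply to the subsequent increments whichever of $\tau_1,\dots,\tau_n$ is best at the point reached. Letting $n\to\infty$, monotone convergence shows that $\hat k$ is hyperharmonic. By optional sampling it lies below every hyperharmonic majorant of $k$.

Suppose that $\hat k$ is superharmonic, and let $\sigma$ be the exit time from the ball $B(x,1)$. For $\tau\in\mathcal T_b$, optional sampling between $\sigma$ and $\sigma\vee\tau$ yields

$$E[k(X_\tau)]\le\max_{\bar B(x,1)}k^++E[\hat k^+(X_\sigma)]<\infty .$$

The bound does not depend on $\tau$, so $\hat k(x)<\infty$. □

**Proposition 2.3.** *Assume (G). Then $E[f(X_\tau^x)]-\lambda E[\tau]\le w_\lambda(x)$ for all integrable stopping times $\tau$, and*

$$U(T,x)=\inf_{\lambda\in\mathbb R}\{w_\lambda(x)+\lambda T\},\qquad T>0.\tag{2.1}$$

*Proof.* For the first claim we may assume that $w_\lambda$ is finite and $f^-(X_\tau)$ is integrable. If $d=1$, apply Jensen's inequality to the concave function $w_\lambda-\lambda q$. If $d\ge2$, then $\tau\wedge\sigma_r\in\mathcal T_b$, and so

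$$w_\lambda(x)\ge E[f(X_\tau);\tau\le\sigma_r]-E[f^-(X_{\sigma_r});\sigma_r<\tau]-\lambda E[\tau\wedge\sigma_r].$$

The claim follows from Lemma 2.1 with $k=f^-$. It implies "$\le$" in (2.1).

Let $U_b$ be defined as in (0.1), but with $\tau\in\mathcal T_b$. Exit times from balls show that $U_b>-\infty$. We check that $U_b(\cdot,x)$ is concave. Take $\tau_1,\tau_2\in\mathcal T_b$ with means $T_1<T_2$, and let $T=(1-p)T_1+pT_2$ with $0<p<1$. Let $\sigma$ be the exit time from $B(x,\delta)$. For small $\delta$ there is $p_\delta\in(0,1)$ with

$$\delta^2/d+(1-p_\delta)T_1+p_\delta T_2=T.$$

Since $\sigma$ has a continuous distribution, $\mathcal F_\sigma$ contains an event of probability $p_\delta$. Apply $\tau_2$ to the increments after $\sigma$ on this event, and $\tau_1$ on its complement. The resulting stopping time lies in $\mathcal T_b$ and has mean $T$. As $\delta\to0$, its payoff tends to $(1-p)E[f(X_{\tau_1})]+pE[f(X_{\tau_2})]$, because $f$ is uniformly continuous on bounded sets. This proves concavity.

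If $T>0$ and $U_b(T,x)<\infty$, then $U_b(\cdot,x)$ has a supergradient $\lambda$ at $T$. For this $\lambda$ we have $w_\lambda(x)+\lambda T=U_b(T,x)\le U(T,x)$. If $U_b(T,x)=\infty$, there is nothing left to prove. □

## 3 Monotonicity identifies the Lagrangian value

The variational inequality of the dual problem is

$$\min\{\lambda-\tfrac12\Delta v,\ v-f\}=0.\tag{3.1}$$

We say that a continuous function $v:\mathbb R^d\to\mathbb R$ *solves* (3.1) if $v\ge f$ and $v-\lambda q$ is superharmonic on $\mathbb R^d$ and harmonic on $\{v>f\}$. For a fixed $\lambda$ there may be many solutions, see [1, Section 6]. A majorant belonging to a smaller multiplier selects the right one.

**Proposition 3.1.** *Assume (G), and let $v$ solve (3.1). Suppose that there are $\lambda'<\lambda$ and a finite function $v'\ge v$ such that $v'-\lambda'q$ is superharmonic. Then $v=w_\lambda$.*

*In particular, a family of solutions of (3.1) that is indexed by an open interval and non-increasing in $\lambda$ coincides with $(w_\lambda)$ on that interval.*

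*Proof.* Lemma 2.2 gives $v\ge w_\lambda$. Fix $x$, and let $\tau=\inf\{t\geq 0:v(X_t)=f(X_t)\}$ and $\theta=\tau\wedge\sigma_r$. By harmonicity and continuity,

$$v(x)=E[v(X_\theta)-\lambda\theta].\tag{3.2}$$

Consequently,

$$v'(x)\ge E[v'(X_\theta)-\lambda'\theta]\ge v(x)+(\lambda-\lambda')E[\theta].$$

Letting $r\to\infty$, we see that $\tau$ is integrable. Moreover, (3.2) implies

$$v(x)\le w_\lambda(x)+E[(v-f)(X_{\sigma_r});\sigma_r<\tau].\tag{3.3}$$

If $d=1$, integrability means that $\tau$ is zero or the exit time from a bounded interval. The last term then vanishes for large $r$. If $d\ge2$, superharmonicity gives

$$\langle v-f\rangle_r\le v(0)+\lambda r^2/d+m(r).$$

So Lemma 2.1 applies with $k=v-f$, and (3.3) yields $v(x)\le w_\lambda(x)$. □

## 4 The conjugate of a solution

In this section $u$ is any solution, and (G) is not assumed. Define

$$v_\lambda(x)=\sup_{T\ge0}\{u(T,x)-\lambda T\}.\tag{4.1}$$

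This function dominates $f$, is lower semicontinuous in $x$, and is convex and non-increasing in $\lambda$. It is finite if $\lambda>\ell(x)$ and infinite if $\lambda<\ell(x)$. By concavity,

$$u(T,x)=\min_{\lambda\in\mathbb R}\{v_\lambda(x)+\lambda T\},\qquad T>0.\tag{4.2}$$

**Lemma 4.1.** *For every $\lambda$, the function $v_\lambda-\lambda q$ is hyperharmonic. The set $\mathcal P(u)$ is a polar $F_\sigma$ set, and it is empty if $d=1$.*

*Proof.* Fix a ball $B=B(x,r)$. For $y\in\partial B$ and $n\in\mathbb N$, maximize the strictly concave function $T\mapsto u(T,y)-\lambda T-T^2/n$ over $[1/n,n]$. The maximizer $T_n(y)$ and the maximum $k_n(y)$ are continuous in $y$, and $k_n\uparrow v_\lambda$ on $\partial B$.

Let $g$ solve $\Delta g=-2$ in $B$ with $g=T_n$ on $\partial B$. Then $g>0$ and

$$\tfrac12\Delta\big[u(g(y),y)\big]=(\mathcal A^{\nabla g(y)}u)(g(y),y)\le0 .$$

Let $\mu$ be the uniform distribution on $\partial B$. Since $g(x)=\int T_n\,d\mu+r^2/d$, we obtain

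$$v_\lambda(x)\ge u(g(x),x)-\lambda g(x)\ge\int k_n\,d\mu-\lambda r^2/d .$$

Monotone convergence proves the first claim.

The set $\mathcal P(u)$ is the union of the closed sets $\{\ell\ge\lambda\}$ over rational $\lambda>\ell_*$. For $\ell_*<\lambda'<\lambda$, the function $v_{\lambda'}-\lambda'q$ is finite somewhere, hence superharmonic. It is infinite on $\{\ell\ge\lambda\}$, which proves the second claim. □

**Lemma 4.2.** *Suppose that $\ell$ is constant.*

1. *For every $\lambda>\ell$, the function $v_\lambda$ solves (3.1).*
2. *If $\ell>-\infty$, then either $v_\ell\equiv\infty$ or $v_\ell-\ell q$ is harmonic on $\mathbb R^d$.*

*Proof.* We first show the following.

$(*)$ Let $v_\lambda$ be finite and continuous on an open set $O$. Suppose that for each $x\in O$ the supremum in (4.1) is attained at some $T>0$. Then $v_\lambda-\lambda q$ is harmonic on $O$.

For such $x$ and $T$ we have $u_T(T,x)=\lambda$. Choose $a$ with $\mathcal A^au(T,x)=0$, and for $y$ near $x$ set

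$$\chi_x(y)=u\big(T+a\cdot(y-x),y\big)-\lambda\big(T+a\cdot(y-x)\big)-\lambda q(y).$$

Then $\chi_x\le v_\lambda-\lambda q$, with equality at $x$, and

$$\tfrac12\Delta\chi_x(x)=\mathcal A^au(T,x)+u_T(T,x)-\lambda=0.$$

Take a ball with closure in $O$, and let $H$ be the harmonic function in it with boundary values $v_\lambda-\lambda q$. By Lemma 4.1, $v_\lambda-\lambda q\ge H$. If this were strict somewhere, then for small $\delta>0$ the function $v_\lambda-\lambda q-H+\delta q$ would have an interior maximum point $x$. So $\chi_x-H+\delta q$ would have a local maximum at $x$, although its Laplacian there is $2\delta>0$. This proves $(*)$.

1. Given $x$, choose $T_0$ with $u_T(T_0,x)<\lambda$. Near $x$ the supremum in (4.1) is a maximum over $[0,T_0]$, so $v_\lambda$ is continuous. On $\{v_\lambda>f\}$ the maximizers are positive. The claim follows from $(*)$ and Lemma 4.1.

2. Suppose that $v_\ell-\ell q$ is superharmonic. It is the increasing limit of $v_\lambda-\lambda q$ as $\lambda\downarrow\ell$. By part 1 and Harnack's convergence theorem, it is harmonic on the open set $\{v_\ell>f\}=\bigcup_{\lambda>\ell}\{v_\lambda>f\}$. On the complement it equals $f-\ell q$. The continuity principle shows that it is continuous everywhere.

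If $v_\ell(x)=f(x)$, then the non-decreasing function $T\mapsto u(T,x)-\ell T$ is constant. So $T=1$ is a maximizer, and $\chi_x$ can be defined as above. At all other points take $\chi_x=v_\ell-\ell q$, which is harmonic near $x$. The argument for $(*)$ now applies to every ball in $\mathbb R^d$. □

## 5 Verification

**Theorem 5.1.** *Assume (G), and let $u$ be a solution with payoff $f$.*

1. *We have $u\ge U$.*
2. *We have $u=U$ if and only if $\ell$ is constant.*

*In particular, for $d=1$ every solution equals $U$.*

*Proof.* 1. Lemmas 2.2 and 4.1 give $w_\lambda\le v_\lambda$ for all $\lambda$. Now compare (2.1) with (4.2). At $T=0$ both functions equal $f$.

2. Suppose that $u=U$, and let $\lambda>\ell_*$. Then $v_\lambda$, and hence $w_\lambda$, is finite somewhere. By Lemma 2.2, $w_\lambda$ is finite everywhere. Since $u=U\le w_\lambda+\lambda T$, we get $\ell\le\lambda$ on $\mathbb R^d$. Thus $\ell\equiv\ell_*$.

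Conversely, let $\ell$ be constant. It suffices to show that $v_\lambda\le w_\lambda$ for all $\lambda$. For $\lambda>\ell$ this follows from Lemma 4.2 and Proposition 3.1, with $v'=v_{\lambda'}$ for any $\lambda'\in(\ell,\lambda)$. If $\ell=-\infty$, we are done. Otherwise,

$$v_\ell=\sup_{\lambda>\ell}v_\lambda=\sup_{\lambda>\ell}w_\lambda\le w_\ell .$$

Finally let $\lambda<\ell$. We claim that $w_\lambda\equiv\infty$. As $w_\lambda\ge v_\ell$, this is clear if $v_\ell\equiv\infty$. If not, $v_\ell-\ell q$ is harmonic by Lemma 4.2. With $\mu$ the uniform distribution on $\partial B(x,r)$, Lemma 2.2 gives

$$w_\lambda(x)\ge\int v_\ell\,d\mu-\lambda r^2/d=v_\ell(x)+(\ell-\lambda)r^2/d .$$

Letting $r\to\infty$ proves the claim.

For $d=1$ the slope is constant by Lemma 4.1. □

**Remark 5.2.** (a) If $u=U$, the value under the constraint $E[\tau]\le T$ is $\max_{s\le T}u(s,x)$.

(b) The theorem covers the quartic payoff of [1, Example 5.5], which needs a separate argument there.

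(c) The statement for $d=1$ does not extend to all diffusions. For $dX_t=-dt+dW_t$ and $f=0$, the function $e^{2x}(1-e^{-2T})$ solves the corresponding DPE, whereas $U=0$.

## 6 Examples in which verification fails

From now on $d\ge2$. The examples rest on one identity. If $H$ is harmonic and $\psi\in C^2(\mathbb R)$, then

$$\mathcal A^a\big[-\psi(T+q-H)\big]=-\tfrac12\,\psi''(T+q-H)\,|a+\nabla(q-H)|^2 .\tag{6.1}$$

### 6.1 A compactly supported payoff with a continuum of solutions

Choose a smooth concave function $\varphi$ on $[0,\infty)$ with $\varphi'=1$ on $[0,1]$ and $\varphi=0$ on $[2,\infty)$. Then $f=\varphi(q)$ is smooth, non-positive and compactly supported. Jensen's inequality and the exit times from balls centred at $0$ show that

$$U(T,x)=\varphi(T+q(x)).$$

By (6.1), $U$ is a solution.

**Theorem 6.1.** *For this payoff there are pairwise distinct solutions $u^\gamma\in C^\infty([0,\infty)\times\mathbb R^d)$, $\gamma>0$, with $f\le u^\gamma\le f+T$. They satisfy $u^\gamma(T,x)>0=U(T,x)$ whenever $T>0$ and $q(x)\ge2$. Their asymptotic slope is $1$ at the origin and $0$ elsewhere.*

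*Proof.* Let $G(s)=s^{1-d/2}$ if $d\ge3$, and $G(s)=-\log s$ if $d=2$. Then $G(q)$ is harmonic off the origin. The map $\kappa(s)=s-\gamma G(s)$ is a diffeomorphism from $(0,\infty)$ onto $\mathbb R$, with $\kappa'>1$ and $\kappa''<0$. Define $\psi\in C^\infty(\mathbb R)$ by $\psi(\kappa(s))=s-\varphi(s)$. Then

$$\psi'(\kappa(s))=\frac{1-\varphi'(s)}{\kappa'(s)}.\tag{6.2}$$

The right-hand side is non-decreasing, takes values in $[0,1]$, and vanishes for $s\le1$. So $\psi$ is convex, and it equals $-\varphi(0)$ on $(-\infty,\kappa(1)]$. For $x\ne0$ put

$$u^\gamma(T,x)=T+q(x)-\psi\big(T+\kappa(q(x))\big).$$

Near any point $(T,0)$ this equals $T+q+\varphi(0)$, so it extends smoothly to $x=0$. By (6.1), $u^\gamma$ is a solution. Its payoff is $\varphi(q)$, and $0\le u^\gamma_T\le1$.

For $x\ne0$ write $s=q(x)$, and define $\rho\ge s$ by $\kappa(\rho)=T+\kappa(s)$. Then

$$u^\gamma(T,x)=\varphi(\rho)+\gamma\big(G(s)-G(\rho)\big).$$

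This is positive if $s\ge2$ and $T>0$. As $T\to\infty$, it converges to $\gamma G(s)$ if $d\ge3$, and it is asymptotic to $\gamma\log T$ if $d=2$. Hence the solutions are distinct and have the stated slopes. □

**Remark 6.2.** Let $s=q(x)\ge2$ and $T>0$. At $(T,x)$ the function $u^\gamma$ satisfies all hypotheses of part 2 of [1, Theorem 5.1]. The growth and moment conditions hold with $p=1$. To solve the feedback equation, let $\tau$ be the exit time from $\{q<\rho\}$ and set

$$M_t=t\wedge\tau+\kappa(\rho)-\kappa(q(X_{t\wedge\tau})).$$

By (6.2) we have $u^\gamma_{TT}(M_t-t,X_t)=-\psi''(\kappa(\rho))<0$ for $t<\tau$. Moreover $M_0=T$, and up to $\tau$

$$dM_t=-\nabla(\kappa\circ q)(X_t)\cdot dW_t=-\frac{\nabla u^\gamma_T}{u^\gamma_{TT}}(M_t-t,X_t)\cdot dW_t .$$

The integrand is locally square integrable because $X$ avoids the origin. However,

$$E[M_\infty]=E[\tau]=\rho-s=T-\gamma\big(G(s)-G(\rho)\big)<T.$$

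So the identity $E[M_\infty]=M_0$ claimed in the proof of [1, Lemma 2.2] can fail. Part of the budget is lost at the pole of $G$, and $u^\gamma$ counts the lost part as a gain.

### 6.2 The exceptional set can be any polar $F_\sigma$ set

**Theorem 6.3.** *A set $P\subset\mathbb R^d$ equals $\mathcal P(u)$ for some solution $u$ if and only if it is a polar $F_\sigma$ set. The solution can be chosen smooth, with $|u|\le C(1+T+|x|^2)$.*

*Proof.* Necessity is Lemma 4.1. Conversely, write $P=\bigcup_{k\geq 1}P_k$ with compact polar sets $P_k$. Let $h_k$ be a constant $c_k$ plus the potential that Evans' theorem provides for $P_k$. If $P_k$ is empty, let $h_k=c_k$. Then $h_k$ is harmonic off $P_k$, tends to $+\infty$ at $P_k$, and is bounded above near infinity. Hence, with $H_k=h_1+\dots+h_k$, the set $K_k=\{q-H_k\le1\}$ is bounded. Choose the constants successively so large that

$$h_k(x)\ge-\log(1+|x|)\ \text{ on }\mathbb R^d,\qquad h_{k+1}\ge2\ \text{ on }K_1\cup\dots\cup K_k\cup B(0,k).$$

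Take a smooth convex $\psi$ with $\psi=0$ on $[-\infty,0]$ and $\psi'=1$ on $[1,\infty)$. Define

$$u=-\sum_{k\ge1}2^{-k}\,\psi(T+q-H_k).$$

Each term vanishes near the points where $H_k=\infty$, so each term is smooth. The sum is locally finite, since $H_k\ge H_n+2(k-n)$ on $B(0,n)$ for $k\geq n$.

If $\psi''(T+q(x)-H_k(x))>0$, then the argument is less than $1$, so $x\in K_k$ and the arguments of all later terms are negative. Thus at every point at most one term has $\psi''\ne0$. By (6.1), $u$ is a solution.

Since $0\le\psi(t)\le t^+$, we have $|u|\le T+q+2\log(1+|x|)$. Dominated convergence gives

$$\ell(x)=-\sum_{k:\,H_k(x)<\infty}2^{-k}.$$

This equals $-1$ outside $P$ and exceeds $-1$ on $P$. □

The solutions constructed so far have regions where $u_{TT}=0$. Averaging translates produces strictly concave ones. Let $\nu$ denote the standard normal density.

**Lemma 6.4.** *Let $\Delta g=-2$ on an open set $O$, let $e$ be a unit vector, and put $A(T,x)=\pm(T-g(x))$ with a fixed sign. Suppose that $r=r(T,x)$ is a smooth function on $(-1,\infty)\times\mathbb R^d$ such that the ray $\{x+te:t\ge r\}$ lies in $O$, $A(T,x+re)=0$, and $\partial_eA>0$ on the ray. Suppose also that $g$ and its derivatives grow at most polynomially along these rays, locally uniformly in $(T,x)$. Then*

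$$u(T,x)=-\int_{r(T,x)}^\infty A(T,x+te)\,\nu(t)\,dt$$

*is a smooth solution with $u_{TT}<0$.*

*Proof.* Let $D$ denote the gradient in $(T,x)$. The integrand vanishes at the lower limit, and $Dr=-DA/\partial_eA$. Therefore

$$Du=-\int_r^\infty DA\,\nu\,dt,\qquad D^2u=-\int_r^\infty D^2A\,\nu\,dt-\frac{\nu(r)}{\partial_eA}\,DA\otimes DA,$$

where terms outside the integrals are evaluated at $(T,x+re)$. Since $\mathcal A^aA=0$, it follows that

$$\mathcal A^au=-\frac{\nu(r)}{2\,\partial_eA}\,|a-\nabla g|^2,\qquad u_{TT}=-\frac{\nu(r)}{\partial_eA}.\qquad\square$$

**Example 6.5** (Strict concavity does not force a constant slope if $d\ge3$). In $\mathbb R^3$ let

$$A(T,x)=T+\tfrac12(x_1^2+x_2^2)+\log(|x|+x_3),\qquad e=(0,0,1).$$

The logarithm is harmonic off the non-positive $x_3$-axis, and $\partial_eA=1/|x|$. On each vertical line, $A$ increases from $-\infty$ to $\infty$ where it is defined. The implicit function theorem provides $r(T,x)$, and Lemma 6.4 gives a smooth solution with $u_{TT}<0$ and $|u|\le C(1+T+|x|^2)$. Here $u_T=-\int_r^\infty\nu$.

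As $T\to\infty$, $r(T,x)$ tends to $-\infty$ off the $x_3$-axis and to $-x_3$ on it. So $\mathcal P(u)$ is this axis, and $u\ne U$ by Theorem 5.1. For $d>3$, let $u$ depend on the first three coordinates only.

### 6.3 The integral test is exact

**Theorem 6.6.** *Let $d\ge2$ and let $\Phi:[0,\infty)\to[1,\infty)$ be non-decreasing. The following are equivalent.*

1. *$\int_1^\infty r\,dr/\Phi(r)=\infty$.*
2. *Every solution with constant asymptotic slope and payoff $f\ge-\Phi(|\cdot|)$ is the value function of its payoff.*

*If the integral converges, there is a solution $u\in C^\infty([0,\infty)\times\mathbb R^d)$ with*

$$-\Phi(|x|)\le f(x)\le u(T,x)<0,\qquad 0<u_T<1,\qquad u_{TT}<0,$$

*such that $U$ is finite and $u<U$ at some point.*

*Proof.* Suppose that $\int_1^\infty r\,dr/(r^2+\Phi(r))$ converges. The integral over $[R/2,R]$ is at least $\frac38R^2/(R^2+\Phi(R))$, so $\Phi(R)\ge R^2$ for large $R$. Then the integral in 1 converges too. Hence 1 implies (0.3) for all $f\ge-\Phi(|\cdot|)$, and 2 follows from Theorem 5.1.

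It remains to construct $u$ when the integral converges. Its bounds will force $\ell\equiv0$, so that 2 fails. We may take $d=2$, since in higher dimensions we can use a function of the first two coordinates. We identify $\mathbb R^2$ with $\mathbb C$.

The plan is to find a domain, close to a right-angled sector, with a positive solution $g$ of $\Delta g=-2$ that vanishes on the boundary and is much larger than the expected exit time. The solution $u$ behaves as if leaving the domain required the budget $g$. We fix $\varepsilon=1/100$.

*Step 1: an analytic substitute for $\Phi$.* The numbers $b_k=e^{2k}/\Phi(e^k)$, $k\ge0$, are summable, by comparison with the integral over $[e^{k-1},e^k]$. For $\zeta=s+i\theta$ with $|\theta|<\pi/2$, define the holomorphic function

$$b(\zeta)=\sum_{k\ge0}\frac{b_k}{\cosh(\varepsilon(\zeta-k))}.$$

For real $t$, the quotient $\cosh(t+i\varepsilon\theta)/\cosh t=\cos\varepsilon\theta+i\tanh t\,\sin\varepsilon\theta$ is within $\varepsilon|\theta|$ of $1$. Also $|\tanh(t+i\varepsilon\theta)|\le1$. Summing over $k$ gives

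$$|b(\zeta)-b(s)|\le2\varepsilon b(s),\qquad|b'(\zeta)|\le2\varepsilon|b(\zeta)|,\qquad|b'(s)|\le\varepsilon b(s).\tag{6.3}$$

On the real line $b$ is positive and integrable. With the last bound in (6.3), we see that $\beta(s)=\int_s^\infty b(t)\,dt$ satisfies

$$\beta(s)\ge b(s)/\varepsilon,\qquad\lim_{s\to\infty}\beta(s)=0.\tag{6.4}$$

Put $\Psi(\rho)=\rho^2/b(\log\rho)$. By (6.3), and since $b\ge b_k/2$ on $[k,k+1]$,

$$2-\varepsilon\le\frac{\rho\Psi'(\rho)}{\Psi(\rho)}\le2+\varepsilon\ \text{ for }\rho>0,\qquad\Psi\le2e^2\Phi\ \text{ on }[1,\infty).\tag{6.5}$$

*Step 2: the domain.* For $\operatorname{Re}z>0$ write $\log z=\zeta=s+i\theta$, and set

$$F(z)=\frac{z^2}{b(\zeta)},\qquad g(z)=\operatorname{Re}F(z)-(\operatorname{Im}z)^2-1 .$$

Then $\Delta g=-2$ and $F'(z)=\frac{z}{b(\zeta)}\big(2-\frac{b'(\zeta)}{b(\zeta)}\big)$. From (6.3) we get

$$\begin{gathered}\tfrac12\Psi(|z|)\le|F(z)|\le2\Psi(|z|),\qquad|\arg F(z)-2\theta|\le3\varepsilon,\\ |F'(z)|\le3\Psi(|z|)/|z|,\qquad|\arg F'(z)-\theta|\le5\varepsilon.\end{gathered}\tag{6.6}$$

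Let $S$ be the sector $\{|\theta|<\pi/3\}$. By (6.5) and (6.6), $g$ extends continuously to $\bar S$ with $g\le-1$ on $\partial S$. In $S$ we have $\partial_1g=\operatorname{Re}F'>0$, and $g\to\infty$ to the right along every horizontal line. We define

$$\Omega=\{z\in S:\ g(z)>0\}.$$

Its closure lies in $S$, and $g=0$ on $\partial\Omega$.

*Step 3: leaving $\Omega$ is cheap.* Let $B$ be the primitive of $-b$ on the strip that agrees with $\beta$ on the real line. By (6.3),

$$B(\zeta)=\beta(s)-i\theta\,b(s)(1+\eta)\quad\text{for some }\eta\in\mathbb C\text{ with }|\eta|\le2\varepsilon.$$

Consider the harmonic function $Q(z)=\operatorname{Re}\big(F(z)B(\zeta)\big)$. On $\bar\Omega$ we have $\operatorname{Re}F>0$, so $\omega=\arg F$ satisfies $|\omega|<\pi/2$. Also $|\theta-\omega/2|\le3\varepsilon/2$ and $|\theta|\le\pi/3$. Using (6.4), we find on $\bar\Omega$ that

$$\frac{Q}{|F|\,b(s)}\ge\frac{\cos\omega}{\varepsilon}+\theta\sin\omega-2\varepsilon|\theta|\ge\frac{\cos^2\omega}2+\frac{\sin^2\omega}2-4\varepsilon=\frac12-4\varepsilon .$$

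Since $|F|\,b(s)\ge|z|^2/(1+2\varepsilon)$, it follows that $|z|^2\le3Q(z)$ on $\bar\Omega$.

Start $X$ at a large real number $R$, which lies in $\Omega$, and let $\tau$ be the exit time from $\Omega$. Then $Q(X_{t\wedge\tau})$ is a non-negative local martingale, so

$$R^2+2E[t\wedge\tau]=E[|X_{t\wedge\tau}|^2]\le3Q(R)=3\Psi(R)\beta(\log R).$$

Let $t\to\infty$ and use (6.4). As $R\to\infty$,

$$T_R:=E[\tau]=o(\Psi(R)),\qquad E[|X_\tau|^2]=o(\Psi(R)),\qquad\text{while}\quad g(R)=\Psi(R)-1.\tag{6.7}$$

*Step 4: the solution.* By Step 2, for $T>-1$ and $z\in\mathbb C$ there is a unique real $r=r(T,z)$ with $z+r\in S$ and $g(z+r)=T$. It is smooth by the implicit function theorem. Cauchy's estimates give the polynomial bounds required in Lemma 6.4, which we apply with $A=g-T$ and $e=(1,0)$. Writing $g_+=g\mathbf 1_\Omega$, we obtain the smooth solution

$$u(T,z)=-\int_{\mathbb R}\big(g_+(z+t)-T\big)^+\nu(t)\,dt,\qquad f(z)=-\int_{\mathbb R}g_+(z+t)\,\nu(t)\,dt .$$

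It satisfies $f\le u<0$, $u_T=\int_r^\infty\nu\in(0,1)$ and $u_{TT}<0$. By (6.5) and (6.6),

$$g_+(z+t)\le2\Psi(|z|\vee1)\,(1+|t|)^3,$$

so $f\ge-C\Phi(|\cdot|)$. Since $f$ is continuous and negative, $U$ is finite.

*Step 5: comparison with $U$.* Let $z\in\partial\Omega$. Then $g_+(z+t)=0$ for $t\le0$. For $t>0$, (6.5) and (6.6) give

$$g_+(z+t)=\int_0^t\operatorname{Re}F'(z+y)\,dy\le Ct\,(1+|z|+t)^2 .$$

Hence $f(z)\ge-C(1+|z|^2)$ on $\partial\Omega$. By (6.7),

$$U(T_R,R)\ge E[f(X_\tau)]\geq-o(\Psi(R)).$$

On the other hand, $g_+(R+t)\ge g(R)$ for $t\ge0$. Therefore

$$u(T_R,R)\le-\tfrac12\big(g(R)-T_R\big)=-\big(\tfrac12+o(1)\big)\Psi(R).$$

So $u(T_R,R)<U(T_R,R)$ for all large $R$. Finally, multiplying $u$ and $f$ by a small positive constant preserves all these properties and gives $f\ge-\Phi(|\cdot|)$. □

**Remark 6.7.** (a) Take $\Phi(r)=1+r^p$. For $d\ge2$ and every $p>2$, already the inequality $u\ge U$ in part 1 of [1, Theorem 5.1] fails if the moment hypothesis is dropped.

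(b) In [1, Section 6] it is suggested that the side condition $\inf_{\lambda\ge0}v_\lambda=f$ might single out the Lagrangian value among the solutions of (3.1). Under (G), monotonicity in $\lambda$ already does so for $\lambda>0$, by Proposition 3.1. Without (G), the two conditions together do not suffice. Indeed, let $v_\lambda$ be the conjugates (4.1) of the solution just constructed. They solve (3.1) for $\lambda>0$ by Lemma 4.2, and so does $v_0=0$ for $\lambda=0$. They are convex and non-increasing in $\lambda$, and equal $f$ for $\lambda\ge1$. Yet for large $R$ and $\lambda=u_T(T_R,R)$,

$$v_\lambda(R)=u(T_R,R)-\lambda T_R<E[f(X_\tau)-\lambda\tau].$$
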